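\documentclass[wcp]{jmlr}

\usepackage{amsmath,amssymb,url}

\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Stacked conformal prediction without stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stacked conformal prediction needs no calibration sample, but its coverage guarantee rests on a stability assumption. We remove this assumption by passing the future features through the base-learners of a randomly chosen fold. For $n$ independent and identically distributed observations, $K$ folds, $M$ arbitrary base-learners and a fully conformalized least squares meta-learner, the worst-case loss of marginal coverage has exact order $\min\{1,\sqrt{MK/n}\}$. This follows from a matching construction and a general finite-sample inequality in which instability is multiplied by complexity: if the stack disagrees with probability $\Delta$ with any rule built without the chosen fold, the loss is at most of order $\sqrt{\Delta MK/n}+MK/n$, up to a logarithm. The dependence on $\Delta$ is also sharp up to this logarithm.
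\end{abstract}

\begin{keywords}
Conformal prediction, stacking, marginal validity, algorithmic stability, lower bounds.
\end{keywords}

\section{Introduction}\label{sec:intro}

Full conformal prediction \citep{vovk2005} uses every observation for both fitting and calibration, at the price of a new fit for each candidate response. Cheaper methods that keep this double use of the data mostly come with one of two guarantees. The first is coverage of about $1-2\alpha$ at nominal level $1-\alpha$, for arbitrary learners. It holds for cross-conformal prediction and the jackknife+ \citep{vovk2015,barber,gasparin}, the tournament correction \citep{tournament}, and rolling conformal prediction \citep{rolling}. The same factor of two appears in the general guarantee for the conformalized Super Learner \citep{wu}. The second is coverage close to $1-\alpha$, for stable learners \citep{barber,ndiaye,liang,amann,tournament,rolling}. Stacked conformal prediction \citep{marques} belongs to the second group. It conformalizes only the meta-learner of a stacked ensemble \citep{wolpert,breiman}. The main result of that paper, its Proposition 3, gives coverage at least
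\begin{equation}\label{eq:old}
  1-\alpha-\delta-h(\epsilon),
\end{equation}
provided that, with probability $1-\delta$, the future score and the conformal threshold are within $\epsilon/2$ of their counterparts in an oracle stack trained with the future response. Here $h(\epsilon)$ is the probability that the oracle score falls less than $\epsilon$ below its threshold. The loss $\delta+h(\epsilon)$ is unknown to the user and need not vanish as the sample grows.

Here we determine the coverage of a conformalized stack when nothing is assumed about its base-learners. We make one change to the procedure: the future features go through the models of a random fold, which saves the final refit on the whole sample. For meta-learners of limited complexity that minimize their own score, we obtain an explicit loss that vanishes when the folds are large. It can be subtracted from $\alpha$ in advance, giving finite-sample coverage $1-\alpha$ with no calibration sample. Stability, when present, improves the bound multiplicatively, and it is needed only at the top of the stack. In particular, the loss can be much smaller than the $n^{-1/2}$ sampling error of an empirical quantile, a scale that bounds on training-conditional coverage do not reach. We also prove matching lower bounds for least squares, which show that the number of folds and the number of base-learners multiply each other in the worst case.

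Section \ref{sec:routed} defines the routed stack. Section \ref{sec:validity} states the coverage inequality and relates it to (\ref{eq:old}). Section \ref{sec:ls} applies it to least squares and gives the lower bound. Section \ref{sec:assumptions} shows that coverage can collapse if any of our structural assumptions is dropped, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Routed stack}\label{sec:routed}

The training sample consists of pairs $(X_i,Y_i)\in\mathbb{R}^d\times\mathbb{R}$, for $i=1,\dots,n$, and $(X_{n+1},Y_{n+1})$ is the future pair. Independently of the data, we divide $\{1,\dots,n\}$ into folds $I_1,\dots,I_K$, with $2\leq K\leq n$, whose sizes $n_k$ differ by at most one. The largest size is $t=\lceil n/K\rceil$. Our distributional assumption is that the data extend to a sequence such that
\begin{equation}\label{eq:exch}
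  (X_1,Y_1),\dots,(X_{n+t},Y_{n+t}) \text{ are exchangeable.} \tag{E}
\end{equation}
The additional pairs need not be observed. Condition (\ref{eq:exch}) holds for independent and identically distributed (i.i.d.) data, and for a random split of a fixed dataset that leaves at least $t$ units for testing. \citet{book} use this kind of extension in their analysis of cross-conformal prediction.

Let $S_k$ be the training sample without fold $k$, and let $S_0$ be the whole training sample. We write $\hat\mu(S,x)\in\mathbb{R}^M$ for the predictions at $x$ of the $M$ base-learners trained on $S$. The map $\hat\mu$ is arbitrary. It may use random seeds independent of the data, and we condition throughout on these seeds and on the folds. The second-level training pairs are
\[
  U_i=(Z_i,Y_i), \qquad Z_i=\hat\mu(S_k,X_i), \qquad i\in I_k.
\]

The meta-learner chooses from a fixed family of scores $s_\theta:\mathbb{R}^M\times\mathbb{R}\to\mathbb{R}$, indexed by $\theta\in\Theta$. Given a candidate second-level pair $u=(z,y)$, it returns
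\begin{equation}\label{eq:meta}
  \theta(u)\in\operatorname*{arg\,min}_{\theta\in\Theta}\,\{L(\theta)+s_\theta(u)\}, \tag{M}
\end{equation}
in which $L:\Theta\to(-\infty,\infty]$ may depend on the training sample in any way. We suppose that the minimum is attained and finite, and that all the quantities we consider are measurable. Two cases are of main interest. If $L(\theta)$ is $\sum_{i=1}^n s_\theta(U_i)$ plus a penalty, then (\ref{eq:meta}) is the full conformal refit of a penalized risk minimizer, convex or not. If $L$ is zero at some $\hat\theta$ and infinite elsewhere, then (\ref{eq:meta}) describes an arbitrary meta-learner that is fitted once to the training sample and then frozen.

Fix $0<\alpha<1$ such that $\ell=\lceil(1-\alpha)(n+1)\rceil\leq n$, and let $r=n+1-\ell=\lfloor\alpha(n+1)\rfloor$. We say that $u$ is \textit{rejected} if $s_{\theta(u)}(u)$ exceeds the $\ell$-th smallest of $s_{\theta(u)}(U_1),\dots,s_{\theta(u)}(U_n)$. Equivalently, at most $r-1$ of these training scores are greater than or equal to $s_{\theta(u)}(u)$. Define
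\[
  C_k(x)=\{y\in\mathbb{R} : (\hat\mu(S_k,x),y) \text{ is not rejected}\}, \qquad k=0,1,\dots,K.
\]
The feasible stack of \citet{marques} reports $C_0(X_{n+1})$. The \textit{routed stack} draws an independent fold number $J$, with $\Pr(J=k)=n_k/n$, and reports $C_J(X_{n+1})$. A similar random choice is used for out-of-bag conformal ensembles by \citet{linusson}. The routed stack fits each base-learner $K$ times, and all $n$ second-level pairs serve both to fit the meta-learner and to set the threshold.

We measure the complexity of the meta-learner by the class $\mathcal{B}$ of all sets $\{u:s_\theta(u)\geq c\}$, with $\theta\in\Theta$ and $c\in(-\infty,\infty]$. Since $\theta(u)$ varies with $u$, the rejected pairs need not form a member of $\mathcal{B}$. An elementary comparison of objective values gets around this difficulty.

\begin{proposition}\label{prop:envelope}
Under (\ref{eq:meta}), every finite collection of rejected pairs is contained in a single set $B\in\mathcal{B}$ such that $U_i\in B$ for at most $\alpha n$ of the indices $i=1,\dots,n$.
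\end{proposition}

\section{Marginal validity}\label{sec:validity}

Let $\mathcal{N}(m)$ be the largest number of subsets that $\mathcal{B}$ can cut out of $m$ points, and let $v\geq1$ be an upper bound on the Vapnik--Chervonenkis (VC) dimension of $\mathcal{B}$. Define
\[
  b(0)=\frac{2K}{n}\left(1+\log\mathcal{N}(2t)\right), \qquad
  b(\nu)=c_*\,\frac{vK}{n}\log\frac{e}{\nu} \quad\text{for } 0<\nu\leq1,
\]
in which $c_*$ is the absolute constant of Lemma \ref{lmm:swap} in the Appendix. The choice $\nu=0$ gives explicit constants, and $\nu>0$ avoids a factor of $\log t$.

A \textit{reference rule} is any collection of prediction sets $C^\circ_1(\cdot),\dots,C^\circ_K(\cdot)$ such that $C_k^\circ$ depends on the data only through $S_k$. It appears only in the analysis. It may depend on the unknown distribution, and we require neither validity nor simplicity of it. Its disagreement with the routed stack is
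\[
  \Delta=\Pr\!\left(Y_{n+1}\in C_J(X_{n+1})\,\triangle\,C^\circ_J(X_{n+1})\right),
\]
in which $\triangle$ denotes the symmetric difference. We can now state our main result.

\begin{proposition}\label{prop:main}
Assume (\ref{eq:exch}) and (\ref{eq:meta}). For arbitrary base-learners, every reference rule and every $0\leq\nu\leq1$,
\begin{equation}\label{eq:product}
  \Pr\!\left(Y_{n+1}\in C_J(X_{n+1})\right)\geq 1-\alpha-2\sqrt{(\Delta+\nu)\,b(\nu)}-2b(\nu).
\end{equation}
Moreover, with no condition involving a reference rule,
\begin{equation}\label{eq:free}
  \Pr\!\left(Y_{n+1}\in C_J(X_{n+1})\right)\geq 1-\alpha-\sqrt{(2\alpha+\nu)\,b(\nu)}-b(\nu).
\end{equation}
\end{proposition}

With $\nu=0$, the bound (\ref{eq:free}) is known before seeing the data, and it exceeds $1-2\alpha$ whenever $b(0)\leq\alpha/4$. Running the routed stack at the level
\[
  \alpha'=\alpha-\sqrt{2\alpha b(0)}-b(0),
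\]
when $\alpha'\geq1/(n+1)$, gives coverage at least $1-\alpha$ for all base-learners.

To interpret (\ref{eq:product}), take $C_k^\circ(x)=\{y:s_{\theta^\circ}(\hat\mu(S_k,x),y)\leq c^\circ\}$, for some nonrandom $\theta^\circ$ and $c^\circ$. This reference rule uses the same base predictions as the routed stack, so $\Delta$ measures only the effect of estimating the meta-learner and the threshold. The base predictions need not settle down at all. In contrast, the hypothesis behind (\ref{eq:old}) compares future scores computed from base-learners trained with and without an entire fold. For fixed $v$ and $K$, choosing $\nu=\max\{\Delta,1/n\}$ shows that the loss in (\ref{eq:product}) is $o(n^{-1/2})$ as soon as $\Delta\to0$, however slowly. If $\Delta=O(n^{-1/2})$, the loss is $O(n^{-3/4}\sqrt{\log n})$.

Proposition \ref{prop:main} has two immediate consequences for the original feasible stack. Let $\Gamma$ be the smaller of the losses subtracted from $1-\alpha$ in (\ref{eq:product}) and (\ref{eq:free}). First,
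\begin{equation}\label{eq:refit}
  \Pr\!\left(Y_{n+1}\in C_0(X_{n+1})\right)\geq1-\alpha-\Gamma-\Pr\!\left(Y_{n+1}\in C_J(X_{n+1})\setminus C_0(X_{n+1})\right).
\end{equation}
The last term compares two sets that the user can compute, and involves no oracle stack. Second, the union $C_0(X_{n+1})\cup C_J(X_{n+1})$ always has coverage at least $1-\alpha-\Gamma$. When (\ref{eq:old}) applies too, the union has coverage at least $1-\alpha-\min\{\Gamma,\delta+h(\epsilon)\}$.

Several ingredients of the proof are known. \citet{bai} and \citet{yang} use uniform convergence to pay for choosing a score on a holdout sample, and \citet{bian} analyze CV+ by conditioning on all folds but one. Our centering at a reference rule adapts the cross-fitting idea \citep{dml}, and our symmetrization is the one behind Vapnik's relative deviation inequality \citep{anthony}.

\section{Least squares meta-learner}\label{sec:ls}

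Take $s_\beta(z,y)=(y-z^\top\beta)^2$ and $L(\beta)=\sum_{i=1}^n s_\beta(U_i)$, for $\beta\in\mathbb{R}^M$. We call this the \textit{least squares stack}. Its prediction sets are those of full conformal linear regression with absolute residual scores, and they do not depend on which minimizer is chosen in (\ref{eq:meta}).

Whether $|y-z^\top\beta|\geq c$ is decided by two affine inequalities in $(\beta,c)$. A system of $q$ affine inequalities in $D$ variables has at most $\sum_{j\leq D}\binom{q}{j}$ patterns of truth values, by \citet{wenocur} and Sauer's lemma. Hence, we may take $v=5(M+1)$, and
\[
  b(0)\leq\frac{2K}{n}\left(1+(M+1)\log(4t+1)\right).
\]
The same bounds cover ridge and lasso penalties, and nonnegative or convex stacking weights.

For intervals of adaptive width, one can use $s_{\beta,\gamma}(z,y)=(y-z^\top\beta)^2/(1+\max\{z^\top\gamma,0\})^2$, freezing $\gamma$ at any estimate from the training sample and refitting $\beta$ by weighted least squares. This satisfies (\ref{eq:meta}) and still allows rank-one updates. The condition $s_{\beta,\gamma}\geq c^2$, with $c\geq0$, is decided by four affine inequalities in $(\beta,c,c\gamma)$, so again $v=O(M)$.

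One might expect the dependence on $M$ and $K$ to be an artifact of the proof. Full conformal regression is exactly valid in every dimension for exchangeable pairs, and the meta-learner has only $M$ coefficients for all the folds together. The next result shows that the dependence is real.

\begin{proposition}\label{prop:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let $M\geq1$, $2\leq K\leq n$, $\alpha\leq1/2$, and $c_2\sqrt{\alpha/n}\leq\eta\leq\alpha$. There are a distribution for i.i.d.\ data, $M$ deterministic base-learners that treat their training data symmetrically, and a nonrandom reference rule, such that the routed least squares stack has $\Delta\leq\eta$ and
\[
  \Pr\!\left(Y_{n+1}\in C_J(X_{n+1})\right)\leq1-\alpha-c_1\min\left\{\eta,\sqrt{\frac{\eta MK}{n}}\right\}.
\]
\end{proposition}

In the construction, each base-learner reports a periodic function of a sum of training responses. One regression coefficient then correlates with the noise in all $K$ folds at once. Learners driven by modular sums were used by \citet{bian} to refute training-conditional coverage. Here it is marginal coverage that is lost, through an ordinary least squares fit.

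Combining Proposition \ref{prop:main} for $\nu=\eta$ with Proposition \ref{prop:lower}, we find that the worst-case loss subject to $\Delta\leq\eta$ is $\sqrt{\eta MK/n}$, up to constants and a factor of at most $\log(e/\eta)$, whenever $\max\{c_2\sqrt{\alpha/n},MK/n\}\leq\eta\leq\alpha\leq1/2$. Taking instead $\nu=1$ in (\ref{eq:free}) and $\eta=\alpha$ in Proposition \ref{prop:lower} gives the unrestricted worst case with no logarithmic gap.

\begin{corollary}\label{cor:rate}
Fix $0<\alpha\leq1/2$ and let $n\geq c_2^2/\alpha$. For the routed least squares stack,
\[
  \sup\left\{1-\alpha-\Pr\!\left(Y_{n+1}\in C_J(X_{n+1})\right)\right\}\asymp\min\left\{1,\sqrt{\frac{MK}{n}}\right\},
\]
in which the supremum is over all i.i.d.\ data and all choices of $M$ base-learners, and the implied constants depend only on $\alpha$. In particular, the worst-case loss tends to zero if and only if $MK/n\to0$.
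\end{corollary}

Stability of the base predictions does not improve this rate. The learners in Proposition \ref{prop:lower} are bounded, and multiplying them by a small constant makes them as uniformly stable as we wish without changing any least squares residual.

\section{Role of the assumptions}\label{sec:assumptions}

Our guarantee uses the routing, the extension in (\ref{eq:exch}), the agreement in (\ref{eq:meta}) between the fitted loss and the score, and large folds. The four parts of the next result drop these conditions one at a time.

\begin{proposition}\label{prop:examples}
Let the meta-learner be least squares, refitted with the candidate pair, and use absolute residual scores unless stated otherwise.
\begin{itemize}
\item[(a)] There are i.i.d.\ data and one base-learner for which $C_0$ has coverage zero.
\item[(b)] If $K$ divides $n$, there are $n+1$ exchangeable pairs and two base-learners for which $C_J$ has coverage at most $4(t+1)/r^2$. For fixed $\alpha$, this is $O(1/n)$.
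\item[(c)] With the signed score $z^\top\beta-y$, there are i.i.d.\ data and two base-learners for which the coverage of $C_J$ tends to zero, as $n\to\infty$ through multiples of a fixed $K$.
\item[(d)] Let $K=n\geq3$, and let the base-learners be the constant $1$ and the mean of the training responses. For i.i.d.\ data with continuously distributed responses, both $C_J$ and $C_0$ have coverage zero.
\end{itemize}
\end{proposition}

Part (a) adapts the jackknife counterexample of \citet{barber}, and shows that the last term in (\ref{eq:refit}) cannot be deleted. Part (d) rests on the leakage of leave-one-out target statistics described by \citet{catboost}. None of these examples contradicts (\ref{eq:old}), whose hypothesis concerns the final scores. Part (d) does show that this hypothesis can fail for base-learners as stable as a sample mean.

\section{Concluding remarks}\label{sec:conclusion}

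A routed stack is approximately valid for arbitrary base-learners, provided that each fold is large compared with the complexity of the meta-learner. For least squares, this condition is also necessary. The proof of Proposition \ref{prop:main} does not use the fact that the response is real, so it applies to classification as well.

Three questions remain. We have not optimized the constants, and the corrected level $\alpha'$ is conservative at moderate sample sizes. We do not know whether the factor $\log(e/\nu)$ is needed for least squares. Finally, Algorithm 2 of \citet{marques} updates both the numerator and the denominator of a normalized score with the candidate pair, which is not of the form (\ref{eq:meta}). Our guarantee covers the variant with a frozen denominator given in Section \ref{sec:ls}, and we make no claim about the doubly updated score.

\newpage

\appendix

\section*{Appendix: Proofs}

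The letter $C$ denotes absolute constants that may change from line to line, and $x_+=\max\{x,0\}$.

\renewcommand{\proofname}{Proof of Proposition \ref{prop:envelope}}

\begin{proof}
For the empty collection, take $B=\emptyset$. Otherwise, let $\Psi(u)=\min_\theta\{L(\theta)+s_\theta(u)\}$, choose a member $u_0$ of the collection with the smallest value of $\Psi$, and put
\[
  \theta_0=\theta(u_0), \qquad B=\{u:s_{\theta_0}(u)\geq s_{\theta_0}(u_0)\}.
\]
Since $u_0$ is rejected, $B$ contains $U_i$ for at most $r-1\leq\alpha n$ indices. For every $u$ in the collection,
\[
  L(\theta_0)+s_{\theta_0}(u)\geq\Psi(u)\geq\Psi(u_0)=L(\theta_0)+s_{\theta_0}(u_0).
\]
As $L(\theta_0)$ is finite, $u\in B$.
\end{proof}

For Proposition \ref{prop:main}, we need a standard symmetrization estimate in a self-normalized form.

\begin{lemma}\label{lmm:swap}
Take $m$ fixed pairs of points. Independently for each pair, a fair coin sends one point to a first sample and the other to a second sample. For a set $A$, let $a(A)$ and $g(A)$ count its points in the first and second samples. Suppose that the class $\mathcal{A}$ has VC dimension at most $v$, with $v\geq1$, and cuts out at most $\mathcal{N}$ subsets of the $2m$ points. With $0/0=0$, let
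\[
  D_\nu=\max_{A\in\mathcal{A}}\frac{(g(A)-a(A))_+^2}{g(A)+a(A)+\nu m}.
\]
Then $\E[D_0]\leq2(1+\log\mathcal{N})$, and $\E[D_\nu]\leq c_*v\log(e/\nu)$ for $0<\nu\leq1$, with $c_*$ an absolute constant.
\end{lemma}

\renewcommand{\proofname}{Proof}

\begin{proof}
The total $w(A)=g(A)+a(A)$ does not depend on the coins, and $x(A)=g(A)-a(A)$ is a sum of at most $w(A)$ independent fair signs. Hoeffding's inequality and a union bound give $\Pr(D_0>s)\leq\min\{1,\mathcal{N}e^{-s/2}\}$. Integrating over $s>0$ proves the first claim.

For the second, identify each set with its indicator vector in $\{0,1\}^{2m}$, and adjoin the zero vector. The process $x$ has sub-Gaussian increments for the Euclidean distance, with an absolute constant. By \citet{haussler}, a class of VC dimension at most $v$ has at most $e(v+1)(2e/\varepsilon)^v$ members that are $\varepsilon$-separated in normalized Hamming distance. Our Euclidean covering numbers at radius $\varepsilon\leq2\sqrt m$ are therefore at most $(Cm/\varepsilon^2)^v$. The tail form of Dudley's inequality \citep[Theorem 8.1.6]{vershynin} states that, with probability at least $1-2e^{-s^2}$, the oscillation of such a process is at most $C$ times the sum of the entropy integral and $s$ times the diameter.

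Let $w_j=2^j\nu m$, for $j=0,1,\dots$, stopping at the first $j$ with $w_j\geq2m$. There are at most $3+\log_2(1/\nu)$ such indices. The sets with $w(A)\leq w_j$ lie within distance $\sqrt{w_j}$ of zero, so, with probability at least $1-2e^{-s^2}$,
\begin{align*}
  \max_{w(A)\leq w_j}|x(A)|&\leq C\int_0^{\sqrt{w_j}}\sqrt{v\log(Cm/\varepsilon^2)}\,d\varepsilon+Cs\sqrt{w_j}\\
  &\leq C\sqrt{w_j}\left(\sqrt{v\log(e/\nu)}+s\right).
\end{align*}
Every $A$ satisfies $w(A)\leq w_j\leq2(w(A)+\nu m)$ for some $j$. Hence,
\[
  \Pr\!\left(D_\nu>C(v\log(e/\nu)+s^2)\right)\leq2\left(3+\log_2(1/\nu)\right)e^{-s^2},
\]
and integrating this tail proves the second claim.
\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:main}}

\begin{proof}
For each $k$, call the units $n+1,\dots,n+n_k$ the \textit{ghosts} of fold $k$. As a ghost of fold $k$, unit $i$ has the second-level pair $(\hat\mu(S_k,X_i),Y_i)$ and is judged by the sets $C_k$ and $C_k^\circ$. Counting a unit once for each fold that it serves, there are $n$ ghosts. Let $R$ be the number of ghosts rejected by the stack, and let $H$ be the number on which the stack and the reference rule disagree. By (\ref{eq:exch}),
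\[
  \E[R]=n\Pr\!\left(Y_{n+1}\notin C_J(X_{n+1})\right), \qquad \E[H]=n\Delta.
\]

For $A\subset\mathbb{R}^d\times\mathbb{R}$, let $a_k(A)$ count the units of fold $k$ in $A$, and let $g_k(A)$ count the ghosts of fold $k$ in $A$. For $B\in\mathcal{B}$, define
\begin{gather*}
  A_k(B)=\{(x,y):(\hat\mu(S_k,x),y)\in B\}, \qquad A_k^\circ=\{(x,y):y\notin C_k^\circ(x)\},\\
  A_k^+(B)=A_k(B)\setminus A_k^\circ, \qquad A_k^-(B)=A_k^\circ\setminus A_k(B).
\end{gather*}
Abbreviate $a_k^\pm=a_k(A_k^\pm(B))$ and $g_k^\pm=g_k(A_k^\pm(B))$, and put
\[
  D^+=\sum_{k=1}^K\max_{B\in\mathcal{B}}\frac{(g_k^+-a_k^+)_+^2}{g_k^++a_k^++\nu n_k}, \qquad
  D^-=\sum_{k=1}^K\max_{B\in\mathcal{B}}\frac{(a_k^--g_k^-)_+^2}{g_k^-+a_k^-+\nu n_k}.
\]

Fix $k$ and pair the units of fold $k$ with its ghosts. Swapping the members of any of these pairs preserves the joint distribution of the data and leaves $S_k$ unchanged. It therefore leaves unchanged the set $A_k^\circ$ and the two classes $\{A_k^\pm(B):B\in\mathcal{B}\}$. Each class has VC dimension at most $v$ and cuts out at most $\mathcal{N}(2t)$ subsets of $2n_k$ points, because preimages, complements and intersections with a fixed set increase neither quantity. Making the swaps at random and applying Lemma \ref{lmm:swap}, one fold at a time, gives
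\begin{equation}\label{eq:means}
  \E[D^+]\leq nb(\nu), \qquad \E[D^-]\leq nb(\nu), \qquad \E[g^\circ-a^\circ]=0,
\end{equation}
in which $g^\circ=\sum_k g_k(A_k^\circ)$ and $a^\circ=\sum_k a_k(A_k^\circ)$.

Now let $B$ be the set that Proposition \ref{prop:envelope} provides for the rejected ghosts. For this $B$, write $a=\sum_k a_k(A_k(B))$, $g=\sum_k g_k(A_k(B))$, $a^\pm=\sum_k a_k^\pm$ and $g^\pm=\sum_k g_k^\pm$. Then $a\leq\alpha n$, and $f=g-R\geq0$ is the number of accepted ghosts in $B$. A ghost counted by $g^+$ is accepted by the reference rule, so it is counted by $H$ or by $f$. A ghost counted by $g^-$ is rejected by the reference rule and accepted by the stack, so it is counted by $H$. Thus,
\begin{equation}\label{eq:slack}
  g^++g^-\leq H+f.
\end{equation}
The Cauchy--Schwarz inequality over the folds gives
\begin{equation}\label{eq:cs}
  (g^+-a^+)_+^2\leq D^+(g^++a^++\nu n), \qquad (a^--g^-)_+^2\leq D^-(g^-+a^-+\nu n).
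\end{equation}
For nonnegative numbers, $x^2\leq D(x+y)$ implies $x\leq D+\sqrt{Dy}$. Hence,
\[
  g^+-a^+\leq\sqrt{D^+(2g^++\nu n)}, \qquad a^--g^-\leq D^-+\sqrt{D^-(2g^-+\nu n)}.
\]
We substitute these bounds in the identity
\[
  R=a+(g^\circ-a^\circ)+(g^+-a^+)+(a^--g^-)-f.
\]
With $D=D^++D^-$, another use of the Cauchy--Schwarz inequality and (\ref{eq:slack}) give
\begin{align*}
  R&\leq\alpha n+(g^\circ-a^\circ)+D^-+\sqrt{2D(H+f+\nu n)}-f\\
   &\leq\alpha n+(g^\circ-a^\circ)+D^-+D/2+\sqrt{2D(H+\nu n)},
\end{align*}
since $\sqrt{2Df}-f\leq D/2$. Taking expectations, and using (\ref{eq:means}) and the Cauchy--Schwarz inequality, we get
\[
  \E[R]\leq\alpha n+2nb(\nu)+2n\sqrt{(\Delta+\nu)\,b(\nu)},
\]
which is (\ref{eq:product}).

For (\ref{eq:free}), take $C_k^\circ\equiv\mathbb{R}$, so that $g^+=g$ and $a^+=a$. The first inequality in (\ref{eq:cs}) gives $g-a\leq D^++\sqrt{D^+(2a+\nu n)}$. Therefore,
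\[
  R\leq g\leq\alpha n+D^++\sqrt{D^+(2\alpha+\nu)n},
\]
and we take expectations as before.
\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Let $p=c_0\eta$. At the end we choose $c_0\leq1/8$ small and then $c_2$ large. The constants $C$ depend on neither choice. The hypothesis on $\eta$ gives $\alpha n\geq c_2^2$ and $np\geq c_0c_2^2$, so we may assume that $np\geq1$ and $n\geq3$. Put
\[
  q=\frac78-p\geq\frac34, \qquad m=\min\{M,\lceil pt\rceil\}, \qquad \omega=\min\left\{1,\sqrt{\frac{M}{pt}}\right\}.
\]
Then $m\leq n$ and $\omega^2\leq m/(pt)$.

\medskip
\noindent\textit{Step 1: the data and the base-learners.}
The features of a unit are four independent variables: a type, a cell uniform on $\{1,\dots,m\}$, a variable $V$ uniform on $(-1,1)$, and a variable $G$ uniform on $(1,2)$. For a small $\tau>0$, the types and responses are as follows.
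\begin{itemize}
\item With probability $p$, the unit is a \textit{probe}, and $Y$ is an independent fair sign.
\item With probability $1/8$, the unit is an \textit{anchor}, and $Y=1/4$.
\item With probability $q$, the unit is \textit{plain}, and $Y=1+\tau^3G$.
\end{itemize}
Let $\sigma_j(S)$ be the sum of the responses of the probes of cell $j$ in $S$. For $j\leq m$, the $j$-th base-learner trained on $S$ predicts
\[
  \begin{cases}
    \tau^{-G}\sgn\!\left(V+\sin(\omega\sigma_j(S))\right) & \text{at an anchor of cell } j,\\
    \sgn\!\left(V+\cos(\omega\sigma_j(S))\right) & \text{at a probe of cell } j, \text{ if } S \text{ has an anchor of cell } j,\\
    0 & \text{otherwise.}
  \end{cases}
\]
Any remaining base-learners predict zero. Note that $\E[\sgn(V+c)]=c$ for $|c|\leq1$.

\medskip
\noindent\textit{Step 2: the order of the scores.}
Fix $J$, the features and the probe responses, and let $\tau\to0$. Suppose first that the future unit is not an anchor. Each row of the second-level design has at most one nonzero entry, so the regression on the $n+1$ pairs separates by cell. If cell $j$ has no training anchor, its column is zero, and we put $\varepsilon_j=0$. Otherwise, its \textit{leader} is the anchor with the largest value of $G$, which is almost surely unique. Let $G_j^*$ be this value, and let $\varepsilon_j$ be the sign of the leader's base prediction. The leader dominates both sums in
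\[
  \beta_j=\frac{\sum_{i=1}^{n+1}Z_{i,j}Y_i}{\sum_{i=1}^{n+1}Z_{i,j}^2}=\frac{\varepsilon_j}{4}\,\tau^{G_j^*}(1+o(1)).
\]
Call a probe $i$ of cell $j$ \textit{wrong} if $\varepsilon_jZ_{i,j}Y_i=-1$. This property does not depend on $\tau$. For small $\tau$, the absolute residual is $1+\tau^{G_j^*}(1+o(1))/4$ for a wrong probe, $1+\tau^3G$ for a plain unit, at most $1$ for any other probe, and at most $1/2+o(1)$ for an anchor. Since $G_j^*<2$, the wrong probes eventually rank strictly above the plain units, which rank strictly above all the others.

Let $W$ and $N$ be the numbers of wrong probes and of plain units in the training sample. Almost surely, the following statements hold for all sufficiently small $\tau$.
\begin{itemize}
\item[(i)] A future wrong probe is rejected if $W<r$.
\item[(ii)] A future plain unit is rejected if and only if $2-G_{n+1}<Q$. Here $Q$ is the $(r-W)$-th smallest value of $2-G$ among the plain training units, with $Q=0$ if $r-W\leq0$, and $Q=1$ if $r-W>N$.
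\item[(iii)] A future anchor is accepted if $N\geq r$.
\end{itemize}
For (iii), the same formula for $\beta_j$, with the future anchor competing to be the leader, bounds its residual by $1/2+o(1)$, while all plain residuals exceed $1$.

\medskip
\noindent\textit{Step 3: training probes are wrong too rarely.}
Let $w$ be the probability that the future unit is a wrong probe. Since the response of a future probe is an independent fair sign, $w$ is half the probability that the future unit is a probe with a nonzero base prediction. Given $J=k$, the latter probability is the same as for a training unit of fold $k$. A training probe with a nonzero base prediction is wrong with indicator $(1-\varepsilon_jZ_{i,j}Y_i)/2$. Summing over the training sample gives
\begin{equation}\label{eq:W}
  \E[W]=nw-\frac12\sum_{j=1}^m\sum_{k=1}^K\E[T_{j,k}], \qquad T_{j,k}=\varepsilon_j\sum_i Z_{i,j}Y_i,
\end{equation}
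in which the last sum is over the probes of cell $j$ in fold $k$.

Fix $j$. Cell $j$ has a leader with probability at least $1-e^{-n/(8m)}\geq1-e^{-1/8}>1/9$. Condition on the index of the leader, which lies in fold $l$, say, and on $G_j^*$. The leader's $V$ is still uniform and independent of the other units. These are i.i.d., each conditioned on not being an anchor of cell $j$ with $G>G_j^*$. Each is therefore a probe of cell $j$ with some probability $p'\in[p/m,8p/(7m)]$. Under this conditioning, let $\xi_k$ be the sum of the probe responses of cell $j$ in fold $k$. The $\xi_k$ are independent and symmetric.

The term $T_{j,l}$ has conditional mean zero, because neither $\varepsilon_j$ nor the base predictions in fold $l$ depend on the probe responses in that fold. For $k\neq l$, the sample $S_k$ contains the leader. Put $\zeta=\sum_{h\neq k,l}\xi_h$. Averaging first over the $V$'s, and then using the symmetry of $\xi_k$ and $\xi_l$, we find that $T_{j,k}$ has conditional mean
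\begin{equation}\label{eq:phase}
  \E\!\left[\xi_k\cos(\omega(\zeta+\xi_l))\sin(\omega(\zeta+\xi_k))\right]
  =\E[\cos^2(\omega\zeta)]\;\E[\cos(\omega\xi_l)]\;\E[\xi_k\sin(\omega\xi_k)].
\end{equation}
The contribution of one unit other than the leader to these sums has characteristic function $\kappa(s)=1-p'(1-\cos s)$, which is nonnegative. Hence, $\E[\cos^2(\omega\zeta)]=(1+\E[\cos(2\omega\zeta)])/2\geq1/2$. Also,
\[
  \E[\cos(\omega\xi_l)]=\kappa(\omega)^{n_l-1}, \qquad
  \E[\xi_k\sin(\omega\xi_k)]=n_k\,p'\sin(\omega)\,\kappa(\omega)^{n_k-1},
\]
the second identity following by differentiation of $\kappa^{n_k}$. Bernoulli's inequality gives $\kappa(\omega)^t\geq1-tp'\omega^2/2\geq3/7$, and $\sin\omega\geq0.84\,\omega$. Thus (\ref{eq:phase}) is at least $n_kp\omega/(13m)$. Since $\sum_{k\neq l}n_k\geq n-t\geq n/3$, removing the conditioning in (\ref{eq:W}) yields
\begin{equation}\label{eq:gain}
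  \frac{\E[W]}{n}\leq w-\frac{p\omega}{2\cdot9\cdot3\cdot13}=w-\frac{p\omega}{702}.
\end{equation}

\medskip
\noindent\textit{Step 4: the miscoverage.}
The values of $2-G$ at the plain units are uniform on $(0,1)$ and independent of $(W,N)$. By the usual formulas for uniform order statistics,
\begin{equation}\label{eq:Q}
  \E[Q\mid W,N]=F:=\min\left\{1,\frac{(r-W)_+}{N+1}\right\}, \qquad \operatorname{Var}(Q\mid W,N)\leq\frac{r}{(N+1)^2}.
\end{equation}
By (i), (ii) and Fatou's lemma,
\begin{equation}\label{eq:fatou}
  \liminf_{\tau\to0}\Pr\!\left(Y_{n+1}\notin C_J(X_{n+1})\right)\geq w-p\Pr(W\geq r)+q\,\E[F].
\end{equation}

The count $W$ is at most the number of training probes, which is binomial with parameters $n$ and $p$. Since $r\geq\alpha n/2\geq4np$, Chebyshev's inequality gives $p\Pr(W\geq r)\leq1/(9n)$. Writing $\|\cdot\|_2$ for the root mean square, we also have $\|W\|_2\leq2np$.

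The count $N$ is binomial with parameters $n$ and $q\geq3/4$, and $r\leq(n+1)/2$. Hoeffding's inequality gives $\Pr(N<r)\leq\Pr(N\leq n/2)\leq e^{-n/8}$. The variable
\[
  \chi=\frac{q}{N+1}-\frac{1}{n+1}
\]
satisfies $|\chi|\leq1$, and $|\chi|\leq2(|N-qn|+1)/n^2$ when $N>n/2$. Hence, $\|\chi\|_2\leq Cn^{-3/2}$.

Now $F\geq(r-W)/(N+1)-r\,I(N<r)$. By Jensen's inequality,
\[
  \E\!\left[\frac{qr}{N+1}\right]\geq\frac{qr}{qn+1}\geq\frac{r}{n+2}\geq\alpha-\frac2n,
\]
and, by the Cauchy--Schwarz inequality,
\[
  \E\!\left[\frac{qW}{N+1}\right]\leq\frac{\E[W]}{n+1}+\|W\|_2\|\chi\|_2\leq\frac{\E[W]}{n}+\frac{Cp}{\sqrt n}.
\]
Together with (\ref{eq:gain}), these estimates show that the right side of (\ref{eq:fatou}) is at least
\begin{equation}\label{eq:final}
  \alpha+\frac{p\omega}{702}-\frac{Cp}{\sqrt n}-\frac Cn
  \geq\alpha+p\omega\left(\frac1{702}-C\sqrt p-\frac{C}{\sqrt{np}}\right).
\end{equation}
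In the last step we used $p\omega=\min\{p,\sqrt{pM/t}\}\geq\sqrt{p/n}$.

\medskip
\noindent\textit{Step 5: the reference rule.}
Let $C_k^\circ(x)$ be empty if $x$ is plain and $2-G<\alpha/q$, and let it be $\mathbb{R}$ otherwise. By (ii), (iii) and the reverse Fatou lemma,
\[
  \limsup_{\tau\to0}\Delta\leq p+\Pr(N<r)+\E|Q-\alpha/q|.
\]
Since $\alpha/q\in[0,1]$, we have
\[
  \left|F-\frac\alpha q\right|\leq\left|\frac{r-W}{N+1}-\frac\alpha q\right|\leq\frac{W}{N+1}+\frac{r|\chi|}{q}+\frac{1}{q(n+1)}.
\]
The bound on $\chi$ gives $\|1/(N+1)\|_2\leq C/n$. Hence, $\E|F-\alpha/q|\leq C(p+\alpha/\sqrt n)$, and (\ref{eq:Q}) gives $\E|Q-F|\leq C\sqrt{\alpha/n}$. It follows that
\[
  \limsup_{\tau\to0}\Delta\leq C\left(p+\sqrt{\alpha/n}\right)\leq C(c_0+1/c_2)\,\eta.
\]

Choose $c_0$ small and then $c_2$ large, so that this bound is at most $\eta/2$ and the factor in parentheses in (\ref{eq:final}) is at least $1/1000$. For a sufficiently small $\tau$, we then have $\Delta\leq\eta$ and miscoverage at least $\alpha+p\omega/2000$. Since $p=c_0\eta$ and $t\leq2n/K$, the proof is complete.
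\end{proof}

\renewcommand{\proofname}{Proof of Proposition \ref{prop:examples}}

\begin{proof}
(a) Let $Y\equiv1$, and let the base-learner predict $1$ when trained on fewer than $n$ units and $0$ otherwise. For $C_0$, the fitted coefficient is $1$, the training residuals are zero, and the future residual is $1$.

\medskip
\noindent(b) Let $X_1,\dots,X_{n+1}$ be the $(n+1)$-th roots of unity, seen as vectors in $\mathbb{R}^2$, in uniformly random order. Let $Y\equiv1$ and $\hat\mu(S,x)=x+\tau\sum_{(x',y')\in S}x'$. Put $H_k=X_{n+1}+\sum_{i\in I_k}X_i$. The roots sum to zero, so $\hat\mu(S_k,x)=x-\tau H_k$ and $\sum_kH_k=(K-1)X_{n+1}$. Therefore,
\[
  \sum_{i=1}^{n+1}Z_iY_i=-\tau V, \qquad V=(n-t)X_{n+1}+H_J.
\]
The Gram matrix of the $n+1$ rows is $(n+1)/2$ times the identity, plus $O(\tau)$. Hence, the $i$-th residual is $1+2\tau X_i^\top V/(n+1)+O(\tau^2)$. There are finitely many configurations, so we can fix $\tau>0$ such that every strict inequality between the numbers $X_i^\top V$ carries over to the absolute residuals.

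Suppose that $\|H_J\|<r/2$. Since $r/2\leq n/2\leq n-t$, the angle $\varphi$ between $V$ and $X_{n+1}$ is at most $\arcsin(2\|H_J\|/n)\leq\pi\|H_J\|/n$. The training points with $X_i^\top V\geq X_{n+1}^\top V$ lie on an arc of length $2\varphi$ with one end at $X_{n+1}$. Their number is at most $\varphi(n+1)/\pi\leq2\|H_J\|<r$, so the future pair is rejected. Finally, $\E[X_i^\top X_j]=-1/n$ for $i\neq j$, whence $\E\|H_J\|^2\leq t+1$. Markov's inequality gives the claim.

\medskip
\noindent(c) Let $X$ be uniform on the unit circle, let $Y\equiv1$, and let $\hat\mu(S,x)$ be $x$ minus the mean of the features in $S$. With equal folds, $\sum_{i=1}^nZ_i=0$ exactly. The fitted coefficient is thus $\beta=(\sum_{i=1}^{n+1}Z_iZ_i^\top)^{-1}Z_{n+1}$ whenever the inverse exists. By the law of large numbers, $\max_i\|Z_i-X_i\|\to0$, and the Gram matrix divided by $n$ tends to half the identity, both in probability. Hence,
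\[
  \max_{i\leq n+1}\left|\frac n2Z_i^\top\beta-X_i^\top X_{n+1}\right|\to0
\]
in probability. For any $\varepsilon>0$, with probability tending to one, every training unit whose signed score is at least the future score has $X_i^\top X_{n+1}\geq1-\varepsilon$. The fraction of units with this property tends to $\arccos(1-\varepsilon)/\pi$, which is less than $\alpha$ for small $\varepsilon$. The future pair is therefore rejected with probability tending to one.

\medskip
\noindent(d) Let $\bar Y$ be the mean of the training responses. Here $Z_i=(1,(n\bar Y-Y_i)/(n-1))^\top$, so some $\hat\beta$ fits all the training pairs exactly. Almost surely the responses are distinct, and $A=(\sum_{i=1}^nZ_iZ_i^\top)^{-1}$ exists. After a pair $(z,y)$ is added, the Sherman--Morrison formula shows that its residual is $e_0=(y-z^\top\hat\beta)/(1+z^\top Az)$, and that the $i$-th training residual is $-(Z_i^\top Az)\,e_0$.

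For $C_J$, we have $z=Z_j$ for some $j$. Deleting any one training row leaves a design of rank two, so all leverages $Z_i^\top AZ_i$ are less than one, and hence $|Z_i^\top Az|<1$. For $C_0$, the vector $z$ is the mean of the training rows, and $Z_i^\top Az=1/n$ because the design contains the constant column. In both cases, the future absolute residual is strictly the largest unless $Y_{n+1}=z^\top\hat\beta$, an event of probability zero.
\end{proof}

\end{document}
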